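# A fully polynomial approach for speed planning under jerk and higher-order constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimum-time motion of a machine along a given spline path, under constraints on the derivatives of its configuration up to order $r$. Examples are limits on velocity, acceleration, torque, jerk and snap. For $r\ge3$ the problem is non-convex, and existing methods return stationary points or a posteriori bounds for a discretized version. We prove that, for every fixed machine and every $r$, the continuous-time problem has a fully polynomial-time approximation scheme. The returned motion follows the path exactly, satisfies the constraints exactly, and takes at most $1+\varepsilon$ times the global minimum. The running time is polynomial in $1/\varepsilon$ and in the bit length of the path, however sharp its features are. For axis limits on velocity, acceleration and jerk, the number of axes and the limits may also be part of the input. The main structural result is that the states of a near-optimal motion can be rounded, except near almost-stops, each of which is described by at most $r-2$ Taylor polynomials.

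## 1. Introduction

Speed planning is the second stage of a common approach to motion planning: a geometric path is fixed first, and one then looks for the fastest way to traverse it. Under velocity, acceleration and torque limits, this stage is convex in the squared speed. Real machines also limit jerk, and some limit snap. Convexity is then lost.

Consolini, Locatelli and Minari [1] ask for an algorithm that is both fast and reliable. They bound the tangential jerk, discretize the path, and compute a KKT point. In their Section 5 they mention, and leave aside, the problem in which the whole jerk vector is bounded. We study that problem in Euclidean configuration spaces, together with its analogues of every order. We take *fast* to mean polynomial time, and *reliable* to mean exactly feasible and provably close to the global optimum.

### Problem statement

Fix integers $p\ge1$ and $r\ge3$, and let $|\cdot|$ be the maximum norm. The path $\gamma:[0,s_f]\to\mathbb R^p$ is of class $C^r$, satisfies $\gamma'\ne0$, and is piecewise polynomial with rational knots and coefficients. Let $d$ be its largest degree and $\Lambda$ the length of its description, with all coefficients listed in binary.

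A *motion* of duration $T$ is a nondecreasing map $s$ of $[0,T]$ onto $[0,s_f]$ such that $s^{(r-1)}$ is Lipschitz and $\dot s,\dots,s^{(r-1)}$ vanish at both ends. We extend it by constants to all times and write $q=\gamma\circ s$. The machine is described by a function $\Phi(z_0,\dots,z_r)$ of $r+1$ vectors in $\mathbb R^p$.

**Problem 1.** Minimize $T$ over all motions such that
$$\Phi\big(q(t),\dot q(t),\dots,q^{(r)}(t)\big)\le0\quad\text{for almost every }t.$$

We call such motions *feasible* and denote the infimum by $T^*$.

**Assumption 1.** There is an integer $K\ge1$ such that $\Phi$ is $K$-Lipschitz on $\{|z|\le2K\}$ and, whenever $z_0$ lies on the path:

- (a) $\Phi(z_0,0,\dots,0)\le0$;
- (b) $\Phi(z)\le1/K$ implies $|z|\le K$;
- (c) if $\Phi(z)\le\varepsilon$ with $0\le\varepsilon\le1/K$, then $\Phi(z_0,\lambda z_1,\dots,\lambda^rz_r)\le0$ for $0\le\lambda\le1-K\varepsilon$.

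Thus the machine can stand still, its derivatives are bounded, and slowing down removes small violations. No convexity is assumed.

Limits on $\dot q,\dots,q^{(r)}$ in arbitrary norms satisfy the assumption. One may add rigid-body torque limits $|\tau_i|\le1$ if the gravity torques satisfy $|g_i|<1$ on a compact workspace, since slowing down replaces $\tau$ by $\lambda^2\tau+(1-\lambda^2)g$. In these examples $K$ depends on the machine and its workspace, and not on the shape of the path.

### Main result

**Theorem 1.** *For fixed $p$ and $r$, there is a deterministic algorithm that, given $\gamma$, $K$ and $\varepsilon\in(0,1)$, returns a feasible motion of duration at most $(1+\varepsilon)T^*$. It accesses $\Phi$ only through approximate evaluations at rational points, and it runs in time polynomial in $\Lambda$, $K$ and $1/\varepsilon$. In particular, Problem 1 has a fully polynomial-time approximation scheme for every fixed machine.*

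For the standard jerk-limited problem, the machine need not be fixed.

**Theorem 2.** *Let $r=3$, with constraints $|\dot q_i|\le V_i$, $|\ddot q_i|\le A_i$, $|\dddot q_i|\le J_i$ for $i=1,\dots,p$. Let $p$ and the positive rational limits be part of the input. A feasible motion of duration at most $(1+\varepsilon)T^*$ can be computed in time polynomial in $1/\varepsilon$ and in the bit length of the input.*

The motion is returned as a list of arcs and changes of the time variable. Each is an explicit formula with real algebraic parameters of polynomial size. The method has three parts.

**Reduction to simple arcs.** The path is cut into polynomially many steps, on each of which a near-optimal motion has a bounded number of parameters (Section 2).

**Joining of arcs.** Arcs whose end states lie in a common small cell are joined by a change of time, which keeps the machine on the path (Section 3).

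**Selection of cells.** There are exponentially many cells. We compute a sufficient subfamily of polynomial size and solve a shortest-path problem on it (Section 4).

Section 5 proves Theorem 2.

### Comparison with existing literature

The second-order problem is convex [2] and has efficient, asymptotically optimal algorithms [3, 4]. Pham and Pham [5] study the third-order problem by numerical integration and describe it as largely open. Sequential convex methods [1, 6] and dual dynamic programming [7] reach KKT points of its discretization.

Consolini and Locatelli [8] give a convex relaxation of the discretized problem with tangential jerk and prove it exact under additional assumptions. Chen and Ding [9] use this relaxation to certify solutions of the discretized multi-axis problem. Their certificates are very tight in experiments, but they are obtained a posteriori and concern the discrete problem.

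Dynamic programming on state grids goes back to Shin and McKay [10]. The closest earlier guarantee is that of Donald, Xavier, Canny and Reif [11] for kinodynamic planning, from which we take the idea of paying for rounding with a slight slowdown. Their trajectories may deviate within a safety margin, and their grid depends on that margin. In Problem 1 there is no margin. An exponentially small feature of the path can force the machine almost to stop.

We also use time scaling [12], Whitney's dyadic decomposition, the bang-bang solution of Markov's moment problem [13], and algorithms of real algebraic geometry [14].

### Statement of contribution

To our knowledge, Theorems 1 and 2 are the first polynomial-time global guarantees for the continuous-time problem of order three or more. They are complexity results. The polynomials have large degree, and we make no claim of practical speed. We do not know whether the dependence on $K$ can be removed for $r\ge4$.

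## 2. A reduction to simple arcs

In Sections 2–4 and Appendix A, the positive constants $c$, $C$ and those in $O(\cdot)$ depend only on $p$ and $r$. The letter $\Pi$ denotes a polynomial in $\Lambda$, $K$ and $1/\varepsilon$. All of these may change from line to line.

Divide $q$ by $K$ and $\Phi$ by $K^2$, so that $\Phi$ is $1$-Lipschitz on $\{|z|\le2\}$. Call a motion *$\varepsilon$-feasible* if $\Phi\le\varepsilon$ along it. We assume that $1/\varepsilon$ is an integer and $\varepsilon\le c/K^3$. By (b), every $O(\varepsilon)$-feasible motion below then satisfies $|q^{(l)}|\le1$ for $0\le l\le r$.

We use three standard facts. First, if $g^{(k-1)}$ is Lipschitz on an interval of length $\ell$, then on that interval
$$\ell^{\,l}|g^{(l)}|\le C\big(\sup|g|+\ell^k\sup|g^{(k)}|\big),\qquad 0\le l<k\le r.\tag{1}$$
Second, Markov's inequality states that a polynomial $g$ of degree $D$ satisfies $\sup|g'|\le2D^2\ell^{-1}\sup|g|$ on such an interval. The third fact is the following [14, Chapters 13 and 14].

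**Fact A.** *For a fixed number of variables, quantifiers can be eliminated from a first-order formula over the reals in time polynomial in its length, with polynomials written densely. In polynomial time one can also compute a set of real algebraic points that realizes every sign pattern taken by a given family of polynomials.*

Choose $B\le2^\Pi$ that bounds $s_f$, the reciprocals of the knot spacings, $1/|\gamma'|$, and $|\gamma^{(l)}|$ for $l\le r+1$. This is possible because $\min|\gamma'|$ is a positive algebraic number of polynomial size. Put $\omega=(\varepsilon/B)^{C}$, with $C$ sufficiently large.

For a knot interval, let $Z$ consist of its two ends and the complex zeros of those polynomials $\gamma_i'$ that do not vanish identically on it. Bisect the knot interval repeatedly. Stop at a subinterval $I$ if $|I|\le\omega$, and call it *tiny*. Otherwise stop if the midpoint of $I$ is at distance at least $100d|I|$ from $Z$, and call it *plain*. The resulting intervals are the *blocks*. We write $3I$ for the concentric triple of $I$, intersected with $[0,s_f]$.

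For a block $I$, let $x$ be a coordinate maximizing $|\gamma_x'|$ at its midpoint, and let $\rho$ be the length of $\gamma_x(I)$. Let $S$ and $X$ be the affine functions of $s$ and of $q_x$, respectively, that run from $0$ to $1$ over $I$. On $3I$, write the path as
$$q=\text{const}+\rho f(X),\qquad f(0)=0.$$

**Lemma 1.** *There are polynomially many blocks. A block that meets $3I$ has length between $|I|/2$ and $2|I|$. On $3I$, the functions $X(S)$, $S(X)$ and $f(X)$ are well defined, and their derivatives up to order $r+1$ are $O(1)$. If $I$ is plain, then $f$ is analytic and $O(1)$ at all complex points within distance $1$ of $X(3I)$.*

*Proof.* At each of polynomially many levels, $O(pd^2)$ subintervals of a knot interval are split.

Let $I'$ be a block meeting $3I$. All blocks are longer than $\omega/2$, so $|I'|\ge|I|/2$ if $I$ is tiny. If $I$ is plain and $|I'|\le|I|/4$, the parent of $I'$ already satisfies a stopping rule, which is impossible. This proves the lower bound. If $|I'|>|I|$, then $I$ meets $3I'$, which gives the upper bound.

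Let $I$ be plain, with midpoint $\bar s$. Factoring a nonzero $\gamma_i'$ gives
$$|\gamma_i'(\zeta)/\gamma_i'(\bar s)-1|\le e^{1/10}-1<1/9\qquad\text{for complex }|\zeta-\bar s|\le10|I|.\tag{2}$$
Hence $\gamma_x$ is injective on this disc, and its image contains the disc of radius $8\rho$ about $\gamma_x(\bar s)$. There $|f'|\le2$, and Cauchy's estimates give the claims.

If $I$ is tiny, the normalized derivatives of orders $2,\dots,r+1$ are at most $B^C\omega$, which is small. ∎

Divide each block into $\nu$ equal *steps*. Their ends $0=s_0<\dots<s_M=s_f$ are the *nodes*.

An arc of motion over one step is *simple* if $\dot s>0$ and, for some coordinate $x$ with $\gamma_x'\ne0$ on the step, $q_x(t)$ is a $C^{r-1}$ spline of degree at most $r$ with at most $r+1$ pieces. We also call simple the arcs $s=bt^r$ and $s=s_f-b(T-t)^r$, with $b>0$, that join an end of the path to a node of the first or last block.

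**Proposition 1.** *For a suitable $\nu\le\Pi$, there is an $O(\varepsilon)$-feasible motion of duration at most $(1+O(\varepsilon))T^*$ such that:*

1. *it is a concatenation of simple arcs, each lasting between $2^{-\Pi}$ and $\Pi$;*
2. *$|\dot q|\ge2^{-\Pi}$ at every junction of two arcs;*
3. *each arc other than the first and the last lasts at most $\varepsilon\min|\dot q|^{1/(r-1)}$, the minimum being taken over that arc.*

*Proof.* See Appendix A. ∎

## 3. The subproblem of joining two arcs

A *state* at a node is a tuple $z=(q,\dot q,\dots,q^{(r-1)})$ arising from a passage through that node with $\dot s>0$. Let $\sigma(z)$ be the largest $u>0$ such that
$$u^{r-1}\le|z_1|,\qquad u^{l-1}|z_l|\le|z_1|\quad(2\le l\le r-1).$$
Up to a constant, $\sigma$ is a time during which the speed cannot change substantially.

Put $\eta=\varepsilon/M$ and fix a small rational constant $c_0>0$.

**Definition 1.** Let $Q:\mathbb R\to\mathbb R^p$ be a polynomial of degree less than $r$, and let $0<u\le1$. The *cell* $\mathcal Z_n(Q,u)$ is the set of states $z$ at node $s_n$ such that $\sigma(z)\ge u$ and, for some $|t|\le c_0u$,
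$$|z_l-Q^{(l)}(t)|\le\eta u^{r-l},\qquad 0\le l\le r-1.$$

**Proposition 2.** *Let $z$ and $\tilde z$ lie in a common cell. Let $q$ start in state $z$, follow the rest of the path, and end at rest, with $|q^{(r)}|\le1$. There is an increasing change of time $\varphi$ such that $q\circ\varphi$ starts in state $\tilde z$, has the same duration as $q$, and satisfies*
$$|(q\circ\varphi)^{(l)}-q^{(l)}\circ\varphi|=O(\eta),\qquad 1\le l\le r.$$

*Proof.* Measure time in units of $u$ and length in units of $u|z_1|$, and put $\kappa=u^{r-1}/|z_1|\le1$. In the new units, $|z_1|=1$, $|z_l|\le1$ for $l\ge2$, and $|q^{(r)}|\le\kappa$. All tolerances in Definition 1 become $\eta\kappa$. Choose a coordinate $x$ with $|z_{1,x}|=1$.

Let $t$ and $\tilde t$ be the times that Definition 1 associates with $z$ and $\tilde z$. On $[-c_0,c_0]$, the derivatives of $Q$ are $O(1)$ and $|Q_x'|\ge1/2$. Since $z_0=\tilde z_0$, we get $|t-\tilde t|\le4\eta\kappa$. Hence $z_l-\tilde z_l=O(\eta\kappa)$ for all $l$.

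Set $\varphi(0)=0$ and require $(q_x\circ\varphi)^{(l)}(0)=\tilde z_{l,x}$ for $1\le l<r$. This is a triangular system for $\varphi'(0),\dots,\varphi^{(r-1)}(0)$, with bounded coefficients and diagonal entries $\pm1$. Its solution differs from the derivatives of the identity by $O(\eta\kappa)$. Since $\gamma_x'\ne0$ at the node, agreement in coordinate $x$ implies agreement of the states.

For a small constant $c$, we have $|\dot q_x|\ge1/2$ on $[0,c]$, so the motion does not end there. Define $\varphi(t)-t$ as the Taylor polynomial just found, multiplied by a fixed $C^r$ spline that equals $1$ near $0$ and vanishes beyond $c/2$. Then $\varphi-\mathrm{id}$ is $O(\eta\kappa)$ in $C^r$, and the duration is unchanged.

The derivatives of $q$ are $O(1)$ on $[0,c]$, so the chain rule bounds the required differences by $O(\eta\kappa)$. In the original units this is $O(\eta u^{r-l})=O(\eta)$. ∎

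**Remark 1.** The estimate involves no derivative of $\gamma$. The correction may extend over many blocks, whatever their geometry.

## 4. A shortest-path method for constraints of any order

The size of a state is measured by a second time scale,
$$H(z)=\max_{1\le l<r}|z_l|^{1/(r-l)}\ \ge\ \sigma(z).$$
For each dyadic value of $\sigma$, polynomially many cells cover the states with $H=O(\sigma)$. However, $H/\sigma$ can be exponentially large. For $r=4$, this happens at the almost-stop $\dot q=v_0+t^2$ with $v_0$ very small. The next result shows that such events have boundedly many degrees of freedom.

**Proposition 3.** *There are constants $C_1,C_2$ with the following property. Call a junction of the motion in Proposition 1 critical if its state has $H>C_1\sigma$. For every run of consecutive critical junctions there are at most $r-2$ times, called centres, such that each junction of the run, with state $z$, is crossed within time $C_2\sigma(z)$ of a centre.*

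*Proof.* Let the run start at time $0$ in state $z^*$. Measure time in units of $H(z^*)$ and length in units of $H(z^*)^r$. The bound $|q^{(r)}|\le1$ is preserved. Put $v=\dot q$ and $k=r-1$.

At time $0$, the derivatives $v,\dots,v^{(k-1)}$ have norm at most $1$, and one of them has norm $1$. They are therefore $O(1)$ on $[0,1]$. By (1), for all sufficiently small $b$,
$$\sup_{[0,b]}|v|\ge cb^{k-1},\tag{3}$$
with $c$ independent of $b$. Fix such a constant $b$ with $rb<c$.

*The run lies in $[0,b]$.* By (3), some subinterval of $[0,b]$ of constant length has $|v|$ bounded below by a constant. On it $H\le C_1\sigma$, for a suitable $C_1$. By Proposition 1(3), every inner arc that meets $[0,b]$ lasts $O(\varepsilon)$. Hence either this subinterval contains a junction, which is not critical, or the last junction has already been passed.

*Choice of the centres.* Go through the junctions of the run in order of increasing $\sigma$. Make the time of a junction a centre if its distance from all previous centres exceeds $C_2\sigma$. It remains to show that fewer than $k$ centres are chosen.

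Suppose that $t_1,\dots,t_k$ are centres, with scales $\sigma_1,\dots,\sigma_k$. Put
$$d_i=\min_{j\ne i}|t_i-t_j|>C_2\sigma_i,\qquad D_i=\prod_{j\ne i}|t_i-t_j|,\qquad E=\max_i\frac{|v(t_i)|}{D_i}.$$
Lagrange interpolation at the centres and $|v^{(k)}|\le1$ give, for every $t$,
$$|v(t)|\le E\sum_{j}\prod_{l\ne j}|t-t_l|+\prod_l|t-t_l|.\tag{4}$$
Let $i$ attain the maximum defining $E$, and let $|t-t_i|\le d_i$. For $l\ne i$ we have $|t-t_l|\le2|t_i-t_l|$ and $|t-t_i|\le|t_i-t_l|$. So (4) yields $|v(t)|\le C(E+d_i)D_i$.

By the definition of $\sigma_i$, the number $|v(t_i)|$ equals $\sigma_i^k$ or $\sigma_i^l|v^{(l)}(t_i)|$ for some $1\le l<k$. Using $d_i>C_2\sigma_i$, then (1), and $d_i^k\le d_iD_i$, we get
$$C_2ED_i\le\max\Big\{d_i^k,\ \max_{1\le l<k}d_i^l|v^{(l)}(t_i)|\Big\}\le C(E+d_i)D_i.$$
Here $C$ does not depend on $C_2$. Taking $C_2\ge2C$ gives $E\le d_i\le b$. Then (4) gives $|v|\le rb^k$ on $[0,b]$, contradicting (3). ∎

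We treat the Taylor polynomials at the centres as unknowns. Let $\xi=(P_1,\dots,P_{r-2})$ be a tuple of $\mathbb R^p$-valued polynomials of degree less than $r$. It is a point in a space of fixed dimension. At node $s_n$, let $P_0$ be the constant $\gamma(s_n)$.

**Definition 2.** A *label* consists of:

- an index $j\in\{0,\dots,r-2\}$;
- a power of two $u\in[2^{-\Pi},1]$;
- a multiple $t_0$ of $c_0u$ with $|t_0|\le Cu$;
- a polynomial $R$ of degree less than $r$ with $R^{(l)}(0)\in\eta u^{r-l}\mathbb Z^p$ and $|R^{(l)}(0)|\le Cu^{r-l}$ for $0\le l<r$.

For a node $s_n$ and a tuple $\xi$, the label determines the cell $\mathcal Z_n\big(P_j(\cdot+t_0)+R,\ u\big)$.

There are polynomially many labels. Cells with $j=0$ do not depend on $\xi$.

**Lemma 2.** *In the motion of Proposition 1, each non-critical junction state lies in a labelled cell with $j=0$. For each maximal run of critical junctions, there is a single $\xi$ such that all its states lie in labelled cells for $\xi$.*

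*Proof.* For a junction state $z$, take $u\le\sigma(z)<2u$. Proposition 1(2) gives $u\ge2^{-\Pi}$.

If $z$ is not critical, then $|z_l|=O(u^{r-l})$ for $l\ge1$. Take $j=0$ and $t_0=0$, and obtain $R$ by rounding these vectors.

For a run, let $P_j$ be the Taylor polynomial of degree $r-1$ of $q(t_j+\cdot)$ at the $j$-th centre. A junction of the run is crossed at a time $t_j+t_0+t$, with $t_0$ as in Definition 2 and $|t|\le c_0u$. Taylor's formula gives $z_l-P_j^{(l)}(t_0+t)=O(u^{r-l})$. Take the polynomial with these derivatives at $t$, and round its derivatives at $0$ to obtain $R$. ∎

Let the motion of Proposition 1 be $C_3\varepsilon$-feasible. The algorithm is as follows.

**Algorithm 1.**

1. Compute the nodes. Divide $[-1,1]^{p(r+1)}$ into closed cubes of side $\varepsilon$, and evaluate $\Phi$ at their centres with error at most $\varepsilon$. Let $\mathcal A$ be the union of the cubes with computed value at most $(C_3+2)\varepsilon$. Call a simple arc *admissible* if $(q,\dots,q^{(r)})$ stays in $\mathcal A$.
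2. Let $\mathcal D$ be the set of powers of $1+\varepsilon$ between $2^{-\Pi}$ and $\Pi$. For each step, each pair of labels and each $D\in\mathcal D$, form the following condition on $\xi$: *some admissible simple arc over this step joins the two labelled cells in time at most $D$.* Form the analogous conditions, with one label, for initial and final arcs.
3. Compute a finite set $\Xi$ such that every $\xi$ satisfies exactly the same conditions as some member of $\Xi$.
4. Build a graph whose vertices are the two ends of the path and all labelled cells with $\xi\in\Xi$. Join two vertices if an admissible simple arc joins them in time at most some $D\in\mathcal D$, and use the least such $D$ as the weight. Find a shortest path between the ends, and one arc for each of its edges.
5. Join the arcs by Proposition 2, from the last junction to the first. Slow the result down uniformly.

*Proof of Theorem 1.* **Running time.** A simple arc has boundedly many parameters. At each time, $s$ and its derivatives are determined from those of $q_x$ by polynomial equations. So each condition in step 2 is a formula of polynomial length in a bounded number of variables.

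There are polynomially many conditions. By Fact A, we can eliminate their quantifiers and take for $\Xi$ a set realizing all sign patterns of the resulting polynomials. Thus $\Xi$ and the graph have polynomial size. Fact A also provides the edges and their arcs. Each change of time in step 5 is an explicit function of two adjacent states.

**Optimality.** The set $\mathcal A$ contains every point of the unit cube with $\Phi\le C_3\varepsilon$, so the arcs of Proposition 1 are admissible. Label their junctions by Lemma 2.

For each maximal critical run, replace its $\xi$ by a member of $\Xi$ that satisfies the same conditions. Different runs are separated by non-critical junctions, whose cells do not depend on $\xi$. Each arc therefore involves at most one of the replaced tuples, and its condition remains true. So the graph has a path of weight at most $(1+O(\varepsilon))T^*$.

**Feasibility.** On $\mathcal A$ we have $\Phi=O(\varepsilon)$. Each application of Proposition 2 changes the motion only after its own junction, preserves the duration, and increases the bound on $\Phi$ by $O(\eta)$. Since $M\eta=\varepsilon$, all intermediate motions are $O(\varepsilon)$-feasible. In particular, they satisfy the hypothesis $|q^{(r)}|\le1$.

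In the original normalization, the joined motion has $\Phi=O(K^2\varepsilon)$. By (c), slowing it by a factor $1-O(K^3\varepsilon)$ makes it feasible. Running the algorithm with $\varepsilon/(CK^3)$ in place of $\varepsilon$ proves the theorem. ∎

## 5. Speed planning with arbitrary axis limits

We now prove Theorem 2. The limits may differ by exponential factors, so we drop the normalization of Section 2. Here and in Appendix B, constants are absolute, $\Pi$ is polynomial in the input length and $1/\varepsilon$, and $B$ also bounds the limits and their reciprocals. We may assume that $\varepsilon$ is small.

We use the same blocks, with $\nu=\lceil d^4/\varepsilon^3\rceil$. An arc over a step is now *simple* if $\dot s\ge0$ and some coordinate with $\gamma_x'\ne0$ is a $C^2$ cubic spline in time, with at most a fixed number of pieces.

**Proposition 4.** *There is a motion of duration at most $(1+\varepsilon)T^*$ that exceeds the limits by a factor at most $1+O(\varepsilon)$, is simple on every step, and has $\dot s\ge2^{-\Pi}$ at all interior nodes.*

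*Proof.* See Appendix B. ∎

The relevant time scale of a state is now
$$\Theta=\max_i\max\Big\{\frac{|\dot q_i|}{A_i},\ \frac{|\ddot q_i|}{J_i},\ \Big(\frac{|\dot q_i|}{J_i}\Big)^{1/2}\Big\}.$$
By Taylor's formula, $\Theta$ is $2$-Lipschitz in time along any motion that respects twice the limits. The next lemma replaces Proposition 3. For $r=3$, the path itself supplies the unknown parameter.

**Lemma 3.** *For each interior node, one can compute a polynomial-size list of algebraic numbers with the following property. If a motion respects twice the limits and crosses the node with $\dot s>0$, then for some $\beta$ in the list*
$$\Omega:=\ddot s/\dot s-\beta\dot s=O(1/\Theta).$$

*Proof.* Suppose that some axis has $|\dot q_i|=\Theta A_i$ or $|\dot q_i|\ge\Theta^2J_i/16$. Then $\beta=-\gamma_i''/\gamma_i'$ gives $|\Omega|=|\ddot q_i/\dot q_i|\le16/\Theta$.

Otherwise some axis has $|\ddot q_i|=\Theta J_i$. Rescale so that $\Theta=J_i=1$. Then $|\ddot q_i|=1$ and $|\dot q_i|<1/16$ at the crossing time $t$, while $|\dddot q_i|\le2$ throughout. Hence $\dot q_i$ vanishes at a time $t-h$ with $|h|\le1/8$, and $\ddot q_i\ne0$ there.

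Since $\dot s\ge0$, the equality $\dot s=0$ would force $\ddot s=0$ and $\ddot q_i=0$. So $\gamma_i'$ vanishes at time $t-h$, and $y=q_i(t-h)$ is one of the polynomially many critical values of $\gamma_i$.

If $h\ne0$, Taylor's formula at $t$ gives
$$\dot q_i=\ddot q_ih(1+e_1),\qquad 2(q_i-y)=\ddot q_ih^2(1+e_2),\qquad |e_1|,|e_2|\le\tfrac43|h|.$$
With $\beta=-\gamma_i''/\gamma_i'+\gamma_i'/(2(\gamma_i-y))$, we obtain
$$\Omega=\frac{\ddot q_i}{\dot q_i}-\frac{\dot q_i}{2(q_i-y)}=\frac1h\Big(\frac1{1+e_1}-\frac{1+e_1}{1+e_2}\Big)=O(1).$$

If $h=0$, then $\gamma_i'=0$ at the node. Hence $|\gamma_i''|\dot s^2=1$ and $|3\gamma_i''\dot s\ddot s+\gamma_i'''\dot s^3|\le2$, so $\beta=-\gamma_i'''/(3\gamma_i'')$ works. ∎

*Proof of Theorem 2.* At each interior node, define a cell by a listed $\beta$, a power of two $u$, and integers $k,k'$ with $|k'|\le C/\eta$, through
$$u\le\Theta\le2u,\qquad(1+\eta)^k\le\dot s\le(1+\eta)^{k+1},\qquad k'\eta\le u\Omega\le(k'+1)\eta.$$
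For the motion of Proposition 4, the step durations and the values of $\dot s$ and $\Theta$ at interior nodes lie in $[2^{-\Pi},2^\Pi]$. By Lemma 3, polynomially many cells contain all its junction states.

Build the graph of Algorithm 1 on these cells, with weights up to $2^\Pi$. An arc is admissible if it satisfies the enlarged limits of Proposition 4. The tests have boundedly many variables for every $p$, so Fact A applies. A shortest path has weight at most $(1+\varepsilon)^2T^*$.

It remains to join the arcs, again from last to first. Let the outgoing and incoming states at a junction have speeds $\dot s_+,\dot s_-$ and values $\Omega_+,\Omega_-$. The change of time that turns the outgoing state into the incoming one has
$$\varphi'(0)=\dot s_-/\dot s_+=1+O(\eta),\qquad\varphi''(0)=\varphi'(0)\big(\Omega_--\varphi'(0)\Omega_+\big)=O(\eta/u).$$
Cut $\varphi-\mathrm{id}$ off on $[0,u/4]$, as in Proposition 2, so that its $l$-th derivative is $O(\eta u^{1-l})$. On this interval $u/2\le\Theta\le3u$, so the motion does not end there.

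The new acceleration and jerk are
$$\varphi'^2\ddot q+\varphi''\dot q,\qquad\varphi'^3\dddot q+3\varphi'\varphi''\ddot q+\varphi'''\dot q.$$
By the definition of $\Theta$, the relative violation of each limit grows by $O(\eta)$. After all junctions it is $O(\varepsilon)$, and a uniform slowdown by a factor $1+O(\varepsilon)$ removes it. Rescaling $\varepsilon$ finishes the proof. ∎

## Appendix A. Proof of Proposition 1

Start from a feasible motion of duration $T\le(1+\varepsilon)T^*$. Cut $[0,T]$ into intervals $\mathcal T_I$ during which $s$ runs through the blocks $I$. Below we choose parameters $\alpha,\delta,\nu$ in this order. Until they are fixed, $\Pi$ does not depend on them, and it never depends on the motion.

**Removing long waits.** Let $N=\varepsilon^{-r}$ and suppose that $|\mathcal T_I|>4N\rho^{1/r}$. Measure time in units of $\rho^{1/r}$. Then $|X^{(r)}|\le1$, and the derivatives in the original time are $q^{(l)}=\rho^{1-l/r}f(X)^{(l)}$.

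Among the first $N$ unit intervals of $\mathcal T_I$, there is one on which $X$ increases by at most $\varepsilon^r$. The same holds among the last $N$. Applying (1) on subintervals of length $\varepsilon$ gives $X^{(l)}=O(\varepsilon)$ on these two intervals, for $1\le l<r$.

Multiply $X'$ by a fixed smooth cutoff $\chi$ that falls from $1$ to $0$ on the first interval and rises from $0$ to $1$ on the second. Keep the motion before the first and after the second. The remaining distance lies in $[0,1]$. Cover it by a fixed smooth rest-to-rest profile, stretched over $N$ time units.

On the two intervals, the new tuple $(q,\dots,q^{(r)})$ is within $O(\varepsilon)$ of the old tuple slowed by $\lambda=\chi^{1/r}$. Between them it is within $O(\varepsilon)$ of rest. By (a) and (c), the new motion is $O(\varepsilon)$-feasible. After treating all blocks, the duration has not increased and
$$h:=|\mathcal T_I|\le4N\rho^{1/r}\quad\text{for every }I.\tag{5}$$

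**Bounding the speed from below.** For each block, use the local time $\tau$ in which $\mathcal T_I=[0,1]$, and put $\theta=h^r/\rho$. By (5) and $h\ge\rho$, we have $2^{-\Pi}\le\theta\le\Pi$. Every $O(\varepsilon)$-feasible motion has $|X^{(r)}|\le\theta$.

By (1) and Taylor's formula, the derivatives of $X$ are at most $\Pi$ on $[-1,2]$. Hence, for a suitable $m=\varepsilon/\Pi$, the position $s$ stays within $|I|/4$ of $I$ during the *window* $-m\le\tau\le1+m$. The derivatives of $S$ up to order $r$ are at most $\Pi$ there. Since $S'$ has mean $1$ on $[0,1]$, it is at least $1/2$ on a subinterval of length $1/\Pi$.

Choose nonnegative functions $y^+,y^-$ of class $C^{r-2}$, with equal integrals and with derivatives up to order $r-1$ bounded by $\Pi$, as follows:

- $y^-$ is supported in the subinterval just found;
- $y^+$ is supported in the window and is at least $1$ on $[-m/2,1+m/2]$;
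- $y^+=(2(\tau+m)/m)^{r-1}$ on $[-m,-m/4]$, and symmetrically at the other end.

Replace $s$ by $s+\sum_Ie_I$, where
$$e_I=\alpha\theta|I|\int_{-\infty}^{\tau}(y^+-y^-).$$
Take $\alpha$ so small that $\alpha\theta y^-\le1/4$. The negative terms have disjoint supports and remove at most half of the speed. So every partial sum is a motion, and the final one satisfies
$$X'\ge c\alpha\theta\quad\text{on }[-m/2,1+m/2].\tag{6}$$

We check feasibility by adding the $e_I$ one at a time. By Lemma 1, blocks with overlapping windows have comparable lengths. For small $\alpha$, the total displacement in the window of $I$ is therefore at most $|I|/10$, and $s$ stays in $3I$.

If the current motion is $O(\varepsilon)$-feasible, then (1) again bounds the derivatives of $X$ and $S$ by $\Pi$ in that window. Adding $e_I$ changes $S$, and hence $f(X)$, by at most $\alpha\theta\Pi$ in all derivatives up to order $r$. It changes $q^{(l)}$ by at most
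$$\rho h^{-l}\alpha\theta\Pi=h^{r-l}\alpha\Pi\le\alpha\Pi.$$
Fix $\alpha$, with $1/\alpha$ polynomial, so that these changes sum to at most $\varepsilon$ over all blocks.

By Lemma 1, only the windows of the first and last blocks extend beyond the old time interval. The duration grows by at most $2\varepsilon T$. The new motion begins as $s=bt^r$, up to local time $-m/4$ of the first block, and ends symmetrically.

**Choosing the nodes.** Let $\delta\le m/8$, and consider a subinterval of $[-m/2,1+m/2]$ of length $\delta$. By (6), $X$ increases on it by at least $c\alpha\theta\delta$.

Also, $X$ is within $C\theta$ of a polynomial of degree less than $r$, and it increases by at least $c$ on $[0,1]$. The oscillation of such a polynomial on the subinterval is at least $c\delta^{r-1}$ times its oscillation on $[0,1]$. So the increase of $X$ is also at least $c\delta^{r-1}-C\theta$. Whatever $\theta$ is, one of the two bounds is at least $c\alpha\delta^r$.

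Take $\nu=\lceil C/(\alpha\delta^r)\rceil$. Then a node is crossed in every such subinterval. End the initial arc at a node crossed during $[-m/2,-m/4]$ in the first window, and start the final arc symmetrically. Every step between them is traversed within $[-m/2,1+m/2]$ for some block, in local time at most $\delta$.

**Making the steps simple.** Consider such a step, starting at local time $\tau_0$. Let $j_-$ and $j_+$ be the essential infimum and supremum of $X^{(r)}$ on it.

Some function with values in $\{j_-,j_+\}$ and at most $r$ jumps has the same moments of orders $0,\dots,r-1$ as $X^{(r)}$. Indeed, the moment vectors of orders $0,\dots,r$ of functions with values in $[j_-,j_+]$ form a compact convex set. Maximize the last moment with the others fixed. A supporting hyperplane shows that the maximizer switches according to the sign of a nonzero polynomial of degree at most $r$.

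Integrating this function gives a spline $\hat X$ with the same end states as $X$, and
$$|\hat X^{(l)}-X^{(l)}|\le2\theta\delta^{r-l}.$$
If $\delta\le c\alpha$, then (6) persists with a smaller constant, so the new arc is simple.

Write
$$f(X)^{(r)}=f'(X)X^{(r)}+G[X],$$
where $G[X]$ is a function of $X,\dots,X^{(r-1)}$, with Lipschitz constant $\Pi$ on the relevant range. The left side equals $\theta q^{(r)}$, so $G[X]=O(\theta)$ in the window. We claim that, on the step,
$$G[X]\text{ and }G[\hat X]\text{ stay within }\varepsilon\theta\text{ of their common initial value }G_0.\tag{7}$$

Suppose that $I$ is tiny. In the original units, $G/\theta$ is a $B^C$-Lipschitz function of $q_x,\dots,q_x^{(r-1)}$. These vary by $O(h)$ along either arc, and (5) gives $h\le C\varepsilon^{-r}(B\omega)^{1/r}$. The choice of $\omega$ yields (7).

Suppose that $I$ is plain. Let $P$ be the Taylor polynomial of $X$ of degree $r-1$ at $\tau_0$. For some $\mu=1/\Pi\le m/2$, Lemma 1 shows that $g=G[P]$ is analytic and bounded by $\Pi$ on the complex disc $|\tau-\tau_0|\le4\mu$. On the real interval $[\tau_0,\tau_0+\mu]$,
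$$|G[X]-g|\le\Pi\theta(\tau-\tau_0),\qquad\text{hence}\qquad|g|\le\Pi\theta.$$
On that interval, the Taylor polynomial of $g$ of degree $D$ approximates both $g$ and $g'$ within $2^{-D}\Pi$. Since $\theta\ge2^{-\Pi}$, a polynomially large $D$ makes this error smaller than $\theta$. Markov's inequality then gives $|g'|\le\Pi\theta$.

For $\delta\le\mu$, both $G[X]$ and $G[\hat X]$ are within $\Pi\theta\delta$ of $g$ on the step, and so within $\Pi\theta\delta$ of $G_0$. This proves (7) when $\delta\le\varepsilon/\Pi$.

For such $\delta$, the factor $f'(X)$ varies by at most $\varepsilon$ on the step. By (7), the new $q^{(r)}$ is always within $O(\varepsilon)$ of one of the two vectors
$$\theta^{-1}\big(f'(X(\tau_0))\,j_\pm+G_0\big).$$
The old $q^{(r)}$ is within $O(\varepsilon)$ of each of these vectors on a set of positive measure. The lower derivatives vary by $O(\varepsilon)$ along both arcs, since $\delta h\le\varepsilon$. Hence the new arc is $O(\varepsilon)$-feasible.

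Finally, (6) reads $|\dot q|\ge c\alpha h^{r-1}$ in the original units. This gives property 2, and it gives property 3 if $\delta\le c\varepsilon\alpha$. All requirements are met with $1/\delta$ and $\nu$ polynomial. The bounds on the durations follow from (5) and $|\dot q|\le1$. ∎

## Appendix B. Proof of Proposition 4

For a scalar function $x(t)$, write $v,a,j$ for its first three derivatives. The *range* of a function is the interval between its essential infimum and supremum.

**Lemma 4.** *Let $a$ be Lipschitz on a compact interval. There is a $C^2$ cubic spline with $O(1)$ pieces that has the same $x,v,a$ at both ends, and whose first three derivatives stay in the ranges of $v,a,j$.*

*Proof.* It suffices to find piecewise quadratic velocities $v^-\le v\le v^+$ with the required end values and ranges. A convex combination of them then has the correct integral. By symmetry, we only construct $v^+$.

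If $a$ has zeros, cut the interval at the first and the last one, and at a maximum point of $v$ between them. On a resulting piece $[t_1,t_2]$, let $[a_-,a_+]$ and $[j_-,j_+]$ be the ranges of $a$ and $j$. Then $L\le a\le U$, where
$$U=\min\{a(t_1)+j_+(t-t_1),\ a_+,\ a(t_2)-j_-(t_2-t)\},$$
$$L=\max\{a(t_1)+j_-(t-t_1),\ a_-,\ a(t_2)-j_+(t_2-t)\}.$$
Both functions have slopes in $[j_-,j_+]$, because the constant entries are redundant when $0\notin[j_-,j_+]$.

On an outer piece, $a$ has constant sign. Let $a^+$ be the median of $L$, $U$ and $y=b+j_-t$, with $b$ chosen so that $\int a^+=\int a$. Since $a-y$ is nondecreasing, there is a time before which $a^+\ge a$ and after which $a^+\le a$. The corresponding velocity therefore satisfies $v^+\ge v$. It is monotone, so it stays in the range of $v$.

On the inner piece that ends at the maximum point, $a$ vanishes at both ends. Thus $j_-\le0\le j_+$, $U\ge0$ and $\int a\ge0$. Use the same construction with $L=0$. While $a\le y$, we have $a^+\ge a$, so $v^+\ge v$. Once $y\le0$, the velocity $v^+$ equals the maximum of $v$. In between, $a^+\le y\le a$, and integrating backwards gives $v^+\ge v$. Again $v^+$ is monotone. The other inner piece follows by reversing time. ∎

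Take a feasible motion of duration $T\le(1+\varepsilon)T^*$, and let $\psi(t)=10t^3-15t^4+6t^5$. A sufficiently slow copy of $s_f\psi$ is feasible, so $2^{-\Pi}\le T\le2^\Pi$. The first three derivatives of $s$ are at most $B^C$.

Replace $s$ by $(1-\omega')s+\omega's_f\psi(t/T)$, with $\omega'=2^{-\Pi}$ sufficiently small. The limits are now exceeded by a factor at most $1+\varepsilon$. Interior nodes are crossed at least $2^{-\Pi}$ away from both end times, so $\dot s\ge2^{-\Pi}$ there.

On each step we choose a coordinate $x$, oriented to be increasing, and apply Lemma 4 to it. For any axis $k$, write $q_k=f(x)$, so that
$$\dot q_k=f'v,\qquad\ddot q_k=f'a+f''v^2,\qquad\dddot q_k=f'j+3f''va+f'''v^3.\tag{8}$$
It suffices to prove the following claim.

(∗) *Along both the old and the new arc, the three quantities in (8) agree with fixed affine functions of $v$, $a$ and $j$, respectively, up to errors $O(\varepsilon V_k)$, $O(\varepsilon A_k)$ and $O(\varepsilon J_k)$.*

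Indeed, Lemma 4 does not enlarge the ranges of $v,a,j$, so the limits then hold up to a factor $1+O(\varepsilon)$.

**Tiny blocks.** Use the coordinate of Lemma 1. Then $v,a,j$ and the derivatives of $f$ up to order four are at most $B^C$, and $v^2$ varies by at most $B^C\omega$.

If $\max v\le\omega^{1/4}$, the terms of (8) containing $f''$ or $f'''$ are at most $B^C\omega^{1/4}$. Otherwise the step lasts at most $B^C\omega^{3/4}$, and $x,v,a$ vary by at most $B^C\omega^{3/4}$. In both cases, those terms and $f'$ are constant up to $B^C\omega^{1/4}$ on the product of the ranges. This gives (∗).

**Plain blocks.** Discard the constant axes. Rescale $s$ so that $|I|=1$, and rescale each axis, with its limits, so that $\gamma_k'=1$ at the midpoint. By (2), for any choice of $x$ we have $c\le f'\le C$ and $f'',f'''=O(1)$. On a step, $f'$ is constant up to a factor $1+O(\varepsilon)$. This settles the velocity, and it is enough to prove (∗) for $\ddot q_k/f'$ and $\dddot q_k/f'$.

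Let $A=\min A_k$ and $J=\min J_k$. While $s\in I$, the axis attaining $J$ satisfies
$$|a|\le C\big(\sqrt{Jv}+v^2\big).\tag{9}$$
To see this, suppose that $a^2>4Jv$. Going forwards or backwards by a time $t$, the velocity of this axis is at most $v-|a|t+Jt^2$. This bound stays below $v$ and becomes negative by $t=2v/|a|$. The axis is increasing on $3I$, so $s$ must have left $3I$ by then. Hence $2v^2/|a|\ge c$.

Let $I_0\subset I$ be an interval of length $\varepsilon^2$ containing the step, and let $\bar v$ be the largest value of $\dot s$ on it.

*Slow case: $\bar v^2\le\varepsilon A$ and $\bar v^3\le\varepsilon^2J$.* Take for $x$ the axis attaining $J$. By (9), along both arcs $f''v^2=O(\varepsilon A)$ and $3f''va+f'''v^3=O(\varepsilon J)$. This gives (∗).

*Fast case: one of the two inequalities fails.* The acceleration limit or (9) shows that $\dot s^2$ is $O(\bar v^2/\varepsilon)$-Lipschitz in $s$ on $I_0$. Rescale time so that $\bar v=1$. Then $\dot s=1+O(\varepsilon)$ on $I_0$, and $\dot s$ varies by $O(\varepsilon^2/d^4)$ on the step.

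Put $e=\min\{A,\varepsilon^2J\}$ and regard $W=v^2$ as a function of $x$. There are two choices.

- If $e=A$, take for $x$ the axis attaining $A$, and let $W_0$ be the constant value of $W$ at the start of the step.
- Otherwise take the axis attaining $J$, and let $W_0$ be the tangent line of $W$ at the start of the step.

In both cases $W_1=W-W_0$ satisfies $W_1'=O(e)$ and $W_1=O(\varepsilon^2e)$ on $I_0$. Since $a=W'/2$ and $j=vW''/2$, formula (8) becomes
$$\frac{\ddot q_k}{f'}=\frac{W_1'}2+R_2+O(\varepsilon^2e),\qquad\frac{\dddot q_k}{f'v}=\frac{W_1''}2+R_3+O(e),\tag{10}$$
where
$$R_2=\frac{W_0'}2+\frac{f''}{f'}W_0,\qquad R_3=\frac{3f''}{2f'}W_0'+\frac{f'''}{f'}W_0.$$

As functions of $s$, both $R_2$ and $R_3$ are polynomials of degree $O(d)$ divided by $\gamma_x'^4\gamma_k'$. By (2) and Markov's inequality,
$$\max_{I_0}|R_l'|\le Cd^2\varepsilon^{-2}\max_{I_0}|R_l|,\qquad l=2,3.\tag{11}$$
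The first identity in (10) gives $R_2=O(A_k)$. By (11), $R_3$ keeps its sign and at least half of its maximum modulus on an interval of length $c\varepsilon^2/d^2$. Integrating the second identity over that interval, and using $W_1'=O(\varepsilon^2J_k)$, gives $R_3=O(d^2J_k)$.

The step has length at most $\varepsilon^3/d^4$. So on it $R_2$ varies by $O(\varepsilon A_k)$ and $vR_3$ by $O(\varepsilon J_k)$. Thus
$$\ddot q_k/f'=a+\text{const}+O(\varepsilon A_k),\qquad\dddot q_k/f'=j+\text{const}+O(\varepsilon J_k).$$
The new arc has the same initial state, and its $v$ and $a$ stay in the old ranges. It therefore satisfies the same bounds on $W_1'$ and $W_1$, and hence the same expansions with the same constants. This proves (∗). ∎

## References

1. L. Consolini, M. Locatelli, A. Minari, A sequential approach for speed planning under jerk constraints, arXiv:2105.15095, 2021.
2. D. Verscheure, B. Demeulenaere, J. Swevers, J. De Schutter, M. Diehl, Time-optimal path tracking for robots: a convex optimization approach, *IEEE Trans. Automat. Control* 54, 2009.
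3. H. Pham, Q.-C. Pham, A new approach to time-optimal path parameterization based on reachability analysis, *IEEE Trans. Robotics* 34, 2018.
4. I. Spasojevic, V. Murali, S. Karaman, Asymptotic optimality of a time optimal path parametrization algorithm, arXiv:1904.04968, 2019.
5. H. Pham, Q.-C. Pham, On the structure of the time-optimal path parameterization problem with third-order constraints, *Proc. IEEE ICRA*, 2017.
6. F. Debrouwere et al., Time-optimal path following for robots with convex–concave constraints using sequential convex programming, *IEEE Trans. Robotics* 29, 2013.
7. Y. Wang, J. Yan, C. Hu, Z. Li, Reachability-augmented dual dynamic programming for optimal path parameterization, arXiv:2605.19089, 2026.
8. L. Consolini, M. Locatelli, Is time-optimal speed planning under jerk constraints a convex problem?, *Automatica* 169, 111864, 2024.
9. Y. Chen, Y. Ding, Fast jerk-limited time-optimal path parameterization with global optimality certificates, arXiv:2612.21150, 2026.
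10. K. G. Shin, N. D. McKay, A dynamic programming approach to trajectory planning of robotic manipulators, *IEEE Trans. Automat. Control* 31, 1986.
11. B. Donald, P. Xavier, J. Canny, J. Reif, Kinodynamic motion planning, *J. ACM* 40, 1993.
12. J. M. Hollerbach, Dynamic scaling of manipulator trajectories, *J. Dyn. Syst. Meas. Control* 106, 1984.
13. M. G. Krein, A. A. Nudelman, *The Markov Moment Problem and Extremal Problems*, AMS, 1977.
14. S. Basu, R. Pollack, M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer, 2006.
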